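# SHARP DIMENSION BOUNDS FOR THE IMPROPER SOLUTIONS OF STAMPACCHIA VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

For a locally Lipschitz invex vector problem on a closed subset of $\mathbb R^n$, $n\ge3$, we measure the set of solutions of the Stampacchia variational-like inequality that are not properly efficient. This set is always Lebesgue null. It is $\mathcal H^{n-1}$-null if the kernel is continuous and the objectives and feasible set are Clarke regular. Its part in the interior of the feasible set is countably $(n-2)$-rectifiable if the kernel is $C^1$ and vanishes on the diagonal. Examples with at most three objectives attain the Hausdorff dimensions $n$, $n-1$, and $n-2$, respectively.

## 1. Introduction

Since the work of Giannessi [8], vector variational inequalities have been used to describe the solutions of vector optimization problems. Lee [13] studied inequalities of Minty and Stampacchia types for nonsmooth convex problems. For invex problems [10, 16], the displacement $x-y$ is replaced by a kernel $\eta(x,y)$; see, for instance, [1, 3, 17].

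Santos, Rojas-Medar, and Rufián-Lizana [18] treated locally Lipschitz invex problems. Write $P$ for the set of properly efficient solutions in the sense of Geoffrion [7], $S$ for the solution set of the Stampacchia variational-like inequality, and $E$ for the set of efficient solutions. Their Theorems 3.5 and 3.9 give, for a compact feasible set,
$$P\subset S\subset E .$$

We ask how close the first inclusion is to an equality. Lee and Yen [14] showed that, under polyhedral constraints, each solution of a vector variational inequality solves a scalar inequality with positive weights. Hence $S=P$ for differentiable convex objectives on a polyhedron when $\eta(x,y)=x-y$. Huong and Yen [11] studied improperly efficient solutions of linear fractional problems. The continuity and the construction of kernels were considered by Smart [19] and Nishioka [15]. We know of no earlier estimate of the size of $S\setminus P$.

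The sets $P$ and $E$ do not depend on the kernel, but $S$ does. We show that the regularity of the kernel controls the size of $S\setminus P$ in three steps. Let the feasible set $X\subset\mathbb R^n$, $n\ge3$, be closed.

1. For any kernel, $S\setminus P$ is Lebesgue null. It can have dimension $n$, even for $C^\infty$ convex objectives and an antisymmetric kernel.
2. If the kernel is continuous and the objectives and $X$ are Clarke regular, then $\mathcal H^{n-1}(S\setminus P)=0$. Dimension $n-1$ occurs for an unconstrained convex problem with an antisymmetric, locally Lipschitz kernel. Without regularity of the objectives, dimension $n$ occurs again.
3. If the kernel is $C^1$ and $\eta(y,y)=0$, then $(S\setminus P)\cap\operatorname{int}X$ is countably $(n-2)$-rectifiable. Every $F_{\sigma\delta}$ subset of a certain $(n-2)$-dimensional paraboloid equals $S\setminus P$ for an unconstrained problem with two convex objectives and the kernel $x-y$.

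Section 2 contains the notation and basic facts. Sections 3, 4, and 5 deal with arbitrary, continuous, and smooth kernels, respectively. In each of them we first prove the upper bound and then construct the examples.

## 2. Preliminaries

Throughout, $n\ge3$ and $X\subset\mathbb R^n$ is nonempty and closed. We write $a^+=\max\{a,0\}$, $e_j$ for the coordinate vectors, and $\mathcal H^k$ for Hausdorff measure. Dimension means Hausdorff dimension. We call a set *countably $k$-rectifiable* if it is covered by countably many graphs of Lipschitz maps $V\to V^\perp$, where $V$ is a $k$-dimensional subspace.

For a locally Lipschitz function $\varphi$, the symbols $\varphi^0$ and $\partial\varphi$ denote Clarke's directional derivative and generalized gradient. The Clarke tangent and normal cones are $T_X$ and $N_X$. Besides the sum, maximum, and stationarity rules, we use the following facts from [5, Chapter 2].

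**(F1)** The function $\varphi^0(y,v)=\max\{\langle\xi,v\rangle:\xi\in\partial\varphi(y)\}$ is upper semicontinuous in $(y,v)$, and $\varphi(y+h)-\varphi(y)\le\varphi^0(y,h)+o(|h|)$.

**(F2)** If $\varphi$ is differentiable at $y$, then $\nabla\varphi(y)\in\partial\varphi(y)$. In general, $\partial\varphi(y)$ is the convex hull of the limits of $\nabla\varphi(y_k)$ with $y_k\to y$. The points $y_k$ may be required to avoid any given null set.

**(F3)** The cones $T_X(y)$ and $N_X(y)$ are polar to each other. If $d\in\operatorname{int}T_X(y)$, there is $\delta>0$ such that $y+t(d+v)\in X$ for $0<t\le\delta$ and $|v|\le\delta$.

A vector $\xi$ is a *Fréchet subgradient* of $\varphi$ at $y$ if $\varphi(y+h)-\varphi(y)\ge\langle\xi,h\rangle-o(|h|)$. A locally Lipschitz function is *regular* if its one-sided directional derivatives exist and equal $\varphi^0$. In that case $\partial\varphi(y)$ consists of Fréchet subgradients. The set $X$ is *regular* if $T_X$ coincides with the contingent cone at every point. In that case $N_X(y)$ consists of Fréchet subgradients of the indicator function, which is $0$ on $X$ and $+\infty$ elsewhere. Convex functions, $C^1$ functions, and convex sets are regular.

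Let $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and consider the problem
$$\text{minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to }x\in X.\tag{VP}$$
As in [16, 18], a *kernel* for (VP) is a map $\eta:X\times X\to\mathbb R^n$ such that
$$\eta(x,y)\in T_X(y),\qquad f_i^0(y,\eta(x,y))\le f_i(x)-f_i(y)\tag{2.1}$$
for all $x,y\in X$ and all $i$. We always assume that (VP) is invex, that is, has a kernel, and that a kernel $\eta$ has been fixed.

**Definition 2.1.** Let $y\in X$.

(i) $y\in E$ if $f(x)-f(y)\notin-\mathbb R^p_+\setminus\{0\}$ for all $x\in X$.

(ii) $y\in P$ if there is $M>0$ such that, for all $x\in X$ and all $i$,
$$f_i(y)-f_i(x)\le M\max_j\,(f_j(x)-f_j(y))^+.\tag{2.2}$$

(iii) $y\in S$ if for each $x\in X$ there are $\xi_i\in\partial f_i(y)$ with
$$(\langle\xi_1,\eta(x,y)\rangle,\dots,\langle\xi_p,\eta(x,y)\rangle)\notin-\mathbb R^p_+\setminus\{0\}.$$

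Condition (ii) restates Geoffrion's definition. Condition (iii) is the inequality SVLI of [18], with the sign used in formula (3.25) of that paper. By (F1), $y\in S$ if and only if
$$(f_1^0(y,\eta(x,y)),\dots,f_p^0(y,\eta(x,y)))\notin-\mathbb R^p_+\setminus\{0\},\quad\forall x\in X.\tag{2.3}$$

The next lemma is essentially contained in [18, Section 3]. We include a proof because $X$ need not be compact here.

**Lemma 2.2.** *If $\lambda\in\mathbb R^p_+$ and*
$$0\in\sum_i\lambda_i\partial f_i(y)+N_X(y),\tag{2.4}$$
*then $y$ minimizes $\sum_i\lambda_if_i$ on $X$. If also all $\lambda_i>0$, then $y\in P$. Moreover, $P\subset S\subset E$.*

*Proof.* By (2.4) and (2.1), for every $x\in X$,
$$0\le\sum_i\lambda_if_i^0(y,\eta(x,y))\le\sum_i\lambda_i(f_i(x)-f_i(y)).\tag{2.5}$$
If all $\lambda_i>0$, this gives (2.2) with $M=\sum_i\lambda_i/\min_i\lambda_i$.

A point $y\in P$ minimizes $\sum_if_i+pM\max_j(f_j-f_j(y))^+$ on $X$. Hence (2.4) holds with all $\lambda_i\ge1$, and (2.5) implies (2.3). Finally, (2.1) and (2.3) give $S\subset E$. $\square$

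We also need Tucker's theorem of the alternative [20].

**Lemma 2.3.** *For each finite family $(a_\alpha)$ in $\mathbb R^n$ there are weights $w_\alpha\ge0$ and a vector $d$ such that $\sum_\alpha w_\alpha a_\alpha=0$ and each member of the family is either* tight *($w_\alpha>0$ and $\langle a_\alpha,d\rangle=0$) or* slack *($w_\alpha=0$ and $\langle a_\alpha,d\rangle<0$).*

## 3. Improper solutions for arbitrary kernels

We begin with a criterion for a set of efficient points to be null. It will be applied here in $\mathbb R^n$, and in Section 4 on hypersurfaces. For an index set $I$ we write $g_I=(g_i)_{i\in I}$.

**Lemma 3.1.** *Let $Q\subset\mathbb R^m$ be closed and let $g:\mathbb R^m\to\mathbb R^p$ be continuous. Let $Z$ be the set of efficient points $z$ of $g$ on $Q$ at which $g$ is differentiable and for which there are $I\subsetneq\{1,\dots,p\}$, $d\in\mathbb R^m$, $\lambda\in\mathbb R^I$, and $\varepsilon>0$ such that*

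(a) *$g_I'(z)d=0$, and $g_j'(z)d<0$ for all $j\notin I$;*

(b) *$z$ minimizes $\langle\lambda+\mu,g_I\rangle$ on $Q$ whenever $|\mu|\le\varepsilon$ and $\sum_{i\in I}\mu_i\nabla g_i(z)=0$.*

*Then $Z$ is Lebesgue null.*

*Proof.* We divide $Z$ into countably many pieces, each of which lies in a Borel graph after a bi-Lipschitz change of coordinates.

Fix $z\in Z$. Let $R$ be the range of $g_I'(z)$ and $k=\dim R$. By (a), $k\le m-1$. Choose $J\subset I$ indexing $k$ independent rows of $g'_I(z)$. The projection $w\mapsto w_J$ is injective on $R$, so
$$|w|\le c\,(|w_J|+\operatorname{dist}(w,R)),\quad\forall w\in\mathbb R^I,$$
for some $c$. If $w=g_I(z')-g_I(z)$ with $z'\in Q$, then (b) gives $\langle\lambda,w\rangle\ge\varepsilon\operatorname{dist}(w,R)$. Let $\Delta$ denote the increment from $z$ to $z'$ and put $\omega=c\lambda/\varepsilon$. For every integer $N\ge c$ we obtain
$$|\Delta g_I|\le N|\Delta g_J|+\langle\omega,\Delta g_I\rangle,\quad\forall z'\in Q.\tag{3.1}$$

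There is an $(m-1-k)\times m$ matrix $\pi$ such that the null space of $(g_J'(z),\pi)$ is $\mathbb Rd$. Perturbing $\pi$ and $d$ slightly, we may assume that $\pi$ is rational while (a) still holds. Let $\ell$ be plus or minus a coordinate function, chosen so that $\ell(d)>0$. Put
$$\Psi=(g_J,\pi),\qquad\Phi=(\Psi,\ell).$$
Then $\Phi'(z)$ is invertible. For $j\notin I$, the form $g_j'(z)$ is a negative multiple of $\ell$ plus a combination of the rows of $\Psi'(z)$. Hence, for $N$ large enough and all $z'$ with $|z'-z|\le1/N$,
$$|z'-z|\le N|\Delta\Phi|,\tag{3.2}$$
$$\Delta g_j\le N|\Delta\Psi|-\Delta\ell/N\quad\text{if }j\notin I\text{ and }\Delta\ell>0.\tag{3.3}$$
In (3.3), the remainder $o(|z'-z|)$ has been absorbed using $|z'-z|=O(|\Delta\Psi|+\Delta\ell)$.

Now divide $Z$ into countably many classes of diameter at most $1/N$, on each of which $I,J,\pi,\ell,N$ are constant and the vectors $\omega$ differ by at most $1$. Let $C$ be a class. Adding (3.1) for the pairs $(z,z')$ and $(z',z)$ of points of $C$, we get
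$$|\Delta g_I|\le2N|\Delta g_J|.\tag{3.4}$$
By continuity, (3.2)–(3.4) hold for all pairs of points of the compact set $\overline C\subset Q$.

Suppose that $z\in C$ and $z'\in\overline C$ satisfy $\Delta\Psi=0$ and $\Delta\ell>0$. Then $\Delta g_I=0$ by (3.4), and $\Delta g_j<0$ for $j\notin I$ by (3.3). This contradicts the efficiency of $z$. Thus, with $K=\Phi(\overline C)$,
$$\Phi(C)\subset K\setminus\bigcup_{r=1}^\infty\big(K-[1/r,r]e_m\big).$$
The set on the right is Borel and meets each line parallel to $e_m$ at most once. It is null by Fubini's theorem. By (3.2), $C$ is a Lipschitz image of $\Phi(C)$, so $C$ is null. $\square$

**Theorem 3.2.** *The set $E\setminus P$ is Lebesgue null. In particular, $S\setminus P$ is Lebesgue null for every kernel.*

*Proof.* By Rademacher's theorem it suffices to consider points $y\in E\setminus P$ at which $f$ is differentiable. Apply Lemma 2.3 to the gradients $\nabla f_i(y)$. Let $I$ be the set of tight indices and let $\lambda$ be the vector of their weights. By (F2) and Lemma 2.2, $I\ne\{1,\dots,p\}$. So condition (a) of Lemma 3.1 holds with $g=f$ and $Q=X$. Condition (b) follows from Lemma 2.2 if $\varepsilon$ is smaller than every $\lambda_i$. $\square$

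*Remark 3.3.* Invexity is needed here. Let $u\in C^1(\mathbb R)$ be strictly increasing, with $u'=0$ on a Cantor set of positive measure. For $f(x)=(u(x_1),-x_1)$ on $\mathbb R^n$, every point is efficient, but no point with $u'(x_1)=0$ is properly efficient.

Most of our examples rest on the following construction.

**Lemma 3.4.** *For $m\ge2$ there are a compact set $\Gamma\subset[0,1]^m$ and a $C^\infty$ function $\rho:\mathbb R^m\to[0,\infty)$ such that*

(a) *$\Gamma$ has dimension $m$, and the first coordinate is injective on $\Gamma$;*

(b) *$\rho^{-1}(0)=\Gamma$, and $G(x)=x_1^2+\rho(x)$ is convex.*

*Proof.* Choose the binary digits of $x_2,\dots,x_m$ freely and list them, in a fixed order, as $\beta_1,\beta_2,\dots$. For $j\ge1$, let the digits of $x_1$ in positions $3j^2,3j^2+1,3j^2+2$ be $0,1,\beta_j$. Choose its other digits freely. The resulting points form a compact set $\Gamma$. The expansion of $x_1$ contains infinitely many zeros and ones, so it is unique, and it determines $x$.

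Choosing the free digits by independent fair coin tosses defines a probability measure on $\Gamma$. Any prescription of the first $k$ digits of all coordinates has probability at most $2^{-mk+3\sqrt k}$. A set of diameter at most $2^{-k}$ therefore has measure at most $3^m2^{-mk+3\sqrt k}$. The mass distribution principle [6, Chapter 4] gives (a).

Let $z\notin\Gamma$. The set $\Gamma\cap\{x_1=z_1\}$ has at most one point, so some affine function $u$ is negative on it and positive at $z$. For $\delta>0$, the affine function $\ell(x)=2z_1x_1-z_1^2+\delta u(x)$ satisfies
$$\ell(x)-x_1^2=\delta u(x)-(x_1-z_1)^2.$$
This is positive at $z$. It is nonpositive on $\Gamma$ for small $\delta$, because $|x_1-z_1|$ is bounded away from zero on $\Gamma\cap\{u\ge0\}$. Hence there are affine functions $\ell_1,\ell_2,\dots$ such that the open sets $\{\ell_k>x_1^2\}$ have union $\mathbb R^m\setminus\Gamma$.

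Take a convex $\theta\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\theta'\le1$. The Hessian of $\theta(\ell_k(x)-x_1^2)$ is at least $-2e_1e_1^T$. Put
$$\rho(x)=\sum_kc_k\,\theta(\ell_k(x)-x_1^2),$$
where $c_k>0$, $\sum_k c_k\le1$, and the $c_k$ decrease so fast that the series converges locally uniformly with all derivatives. Then (b) holds. $\square$

We fix some notation for the examples. On $\mathbb R^m$ put
$$\phi_1=G+3x_1,\qquad\phi_2=G-3x_1,\qquad\phi_3=x_2,$$
$$D(x,y)=G(x)-G(y)-\langle\nabla G(y),x-y\rangle\ge0,\qquad q(x,y)=\min\{D(x,y),D(y,x)\}.$$
Let $y\in\Gamma$. Since $\nabla\rho(y)=0$,
$$\nabla\phi_1(y)=(2y_1+3)e_1,\qquad\nabla\phi_2(y)=(2y_1-3)e_1,\tag{3.5}$$
and the two coefficients have opposite signs. For $x\ne y$ we have
$$D(x,y)=(x_1-y_1)^2+\rho(x)>0,\qquad q(x,y)>0.\tag{3.6}$$
To see the second inequality, suppose that $D(y,x)=0$. Then $y$ minimizes $D(\cdot,x)$, so $\nabla G(y)=\nabla G(x)$ and $D(x,y)=-D(y,x)=0$, a contradiction. Finally,
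$$\phi(y-te_2)-\phi(y)=(o(t),o(t),-t)\quad\text{as }t\downarrow0,\tag{3.7}$$
which is incompatible with (2.2).

**Theorem 3.5.** *There is a problem on $X=\mathbb R^n$, with three $C^\infty$ convex objectives and an antisymmetric kernel, for which $S\setminus P$ has dimension $n$.*

*Proof.* Take $m=n$ and $f=\phi$. Let $s(h)$ be the sign of the first nonzero coordinate of $h$, with $s(0)=0$. Put
$$\eta(x,y)=x-y+\frac{s(x-y)\,q(x,y)}{3+|\partial_1G(x)|+|\partial_1G(y)|}\,e_1 .$$
Then $\eta(y,x)=-\eta(x,y)$. The last term changes $\langle\nabla\phi_i(y),\eta\rangle$ by at most $D(x,y)$ for $i=1,2$, and does not change it for $i=3$. So $\eta$ is a kernel.

If $y\in\Gamma$ and $x\neq y$, the first coordinate of $\eta(x,y)$ is nonzero by (3.6). By (3.5), the vector in (2.3) then has a positive component. For $x=y$ that vector is zero. Thus $\Gamma\subset S$, while $\Gamma\cap P=\varnothing$ by (3.7). $\square$

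## 4. Improper solutions for continuous kernels

We need two auxiliary results. The first goes back, for convex functions, to Anderson and Klee [2] and Zajíček [21]. We give the usual argument in the form that we need.

**Lemma 4.1.** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The set of points at which $\varphi$ is finite and its Fréchet subgradients form a set of dimension at least $k$ is countably $(n-k)$-rectifiable.*

*Proof.* At such a point $y$, the convex set of Fréchet subgradients contains a $k$-simplex. Hence there are a vector $\xi$, an orthogonal projection $\Pi$ of rank $k$, and rationals $r,\delta>0$ such that
$$\varphi(y+h)-\varphi(y)\ge\langle\xi,h\rangle+r|\Pi h|-\tfrac r8|h|\quad\text{for }|h|\le\delta .$$
Divide the points into countably many classes on which $r,\delta$ are constant and $y,\xi,\Pi$ vary by at most $\delta,r/4,1/4$, respectively. For two points $y,y'$ of a class and $h=y'-y$, adding the two inequalities gives $|\Pi h|+|\Pi'h|\le|h|/2$. If $\Pi_0$ is a fixed projection from the class, it follows that $|\Pi_0h|\le|h|/2$. So the class lies in a Lipschitz graph over $\ker\Pi_0$. $\square$

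The second result uses Brouwer's theorem in the manner of Halkin's proof of the multiplier rule [9].

**Lemma 4.2.** *Let $(a_\alpha)$ be a finite family with $\sum_\alpha w_\alpha a_\alpha=0$ and all $w_\alpha>0$. Let $B$ be a closed ball about $0$ in its span $L$. Suppose that the maps $h_t:B\to\mathbb R^n$ are continuous and that, for all $\alpha$,*
$$\langle a_\alpha,h_t(v)\rangle\le\langle a_\alpha,v\rangle+o(1)$$
*uniformly on $B$ as $t\downarrow0$. Then for each small $t>0$ there is $v\in B$ with $h_t(v)\perp L$.*

*Proof.* The numbers $\langle a_\alpha,h_t(v)-v\rangle$ are bounded above by $o(1)$, and a fixed positive combination of them vanishes. So they all tend to zero uniformly. If $\Pi$ is the orthogonal projection onto $L$, the map $v\mapsto v-\Pi h_t(v)$ therefore sends $B$ into $B$ for small $t$. Any fixed point has the required property. $\square$

We now examine a point of $S\setminus P$ at which the data are nonsmooth in at most one direction.

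**Proposition 4.3.** *Let $y\in S\setminus P$ and let $\eta(\cdot,y)$ be continuous. Suppose that, for a unit vector $\nu$, each $\partial f_i(y)$ is a point or a segment parallel to $\nu$, and $N_X(y)\subset\mathbb R\nu$. Let $b_i$ be the orthogonal projection of $\partial f_i(y)$ onto $\nu^\perp$.*

*Then some $\partial f_i(y)$ is not a point, or $N_X(y)\ne\{0\}$. Moreover, there are $I\subsetneq\{1,\dots,p\}$, $d^*\in\nu^\perp$, $\lambda\in\mathbb R^I$, and $\varepsilon>0$ such that*

(a) *$\langle b_i,d^*\rangle=0$ for $i\in I$, and $\langle b_j,d^*\rangle<0$ for $j\notin I$;*

(b) *$y$ minimizes $\langle\lambda+\mu,f_I\rangle$ on $X$ whenever $|\mu|\le\varepsilon$ and $\sum_{i\in I}\mu_ib_i=0$.*

*Proof.* Apply Lemma 2.3 to the family consisting of the extreme points of each $\partial f_i(y)$, labelled by $i$, and of those of the vectors $\pm\nu$ that lie in $N_X(y)$. Let $d$ be the resulting vector. Let $I$ be the set of indices $i$ having a tight extreme point. Grouping the terms of the weighted sum, we get
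$$\sum_{i\in I}\lambda_ia_i+\zeta=0,\qquad\lambda_i>0,\quad\zeta\in N_X(y).\tag{4.1}$$
Here $a_i$ is a convex combination, with positive coefficients, of the tight extreme points of $\partial f_i(y)$. By Lemma 2.2, $I\ne\{1,\dots,p\}$. Also $\langle a_i,d\rangle=0$ for $i\in I$, and $f_j^0(y,d)<0$ for $j\notin I$.

*Case 1: some $\partial f_k(y)$ has two tight extreme points, or a normal vector is tight.* The first assertion is then clear. Moreover $\langle\nu,d\rangle=0$, so (a) holds with $d^*=d$.

If $\sum_i\mu_ib_i=0$, then $\sum_i\mu_ia_i=s\nu$ with $s=O(|\mu|)$. When $\partial f_k(y)$ has two tight extreme points, $a_k$ lies strictly between them, and $a_k-s\nu/(\lambda_k+\mu_k)\in\partial f_k(y)$ for small $\mu$. When a normal vector is tight, $\zeta-s\nu\in N_X(y)$ for small $\mu$. In either situation, (4.1) gives
$$0\in\sum_{i\in I}(\lambda_i+\mu_i)\partial f_i(y)+N_X(y),\tag{4.2}$$
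and (b) follows from Lemma 2.2.

*Case 2: each $i\in I$ has exactly one tight extreme point, and no normal vector is tight.* Now $\zeta=0$ and $d\in\operatorname{int}T_X(y)$. Take a small closed ball $B$ about $0$ in the span of the $a_i$. For $v\in B$ we then have
$$f_i^0(y,d+v)=\langle a_i,v\rangle\quad(i\in I),\qquad f_j^0(y,d+v)\le-c<0\quad(j\notin I).$$
By (F3), the continuous map
$$h_t(v)=t^{-1}\eta(y+t(d+v),y)\tag{4.3}$$
is defined on $B$ for small $t$. By (2.1) and (F1), $f_i^0(y,h_t(v))\le f_i^0(y,d+v)+o(1)$ for every $i$, uniformly on $B$. Lemma 4.2 therefore provides $h=h_t(v)$ with
$$\langle a_i,h\rangle=0\quad(i\in I),\qquad f_j^0(y,h)<0\quad(j\notin I).$$

Since $y\in S$, there must be $k\in I$ with $f_k^0(y,h)>0$. So $\partial f_k(y)$ has a second extreme point $a_k+s\nu$, which proves the first assertion. This point is slack, and hence
$$s\langle\nu,h\rangle>0>s\langle\nu,d\rangle .$$
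It follows that $d^*=|\langle\nu,h\rangle|\,d+|\langle\nu,d\rangle|\,h$ is orthogonal to $\nu$ and satisfies (a).

If $\sum_i\mu_ib_i=0$, then $\sum_i\mu_ia_i$ is a multiple of $\nu$ orthogonal to $d$. It vanishes because $\langle\nu,d\rangle\ne0$. Thus (4.2) holds again, and (b) follows. $\square$

The first assertion of the proposition gives an exact converse of [18, Theorem 3.9] for smooth objectives at interior points.

**Corollary 4.4.** *Let the $f_i$ be $C^1$, let $y\in\operatorname{int}X$, and let $\eta(\cdot,y)$ be continuous. Then $y\in S$ if and only if $y\in P$.*

By Theorem 3.5, continuity cannot be omitted. For nonsmooth data we have the following result.

**Theorem 4.5.** *Let $X$ and $f_1,\dots,f_p$ be regular, and let $\eta(\cdot,y)$ be continuous for each $y\in X$. Then $\mathcal H^{n-1}(S\setminus P)=0$.*

*Proof.* By Proposition 4.3, at each point of $S\setminus P$ some $\partial f_i$ or the cone $N_X$ has dimension at least one. By regularity and Lemma 4.1, $S\setminus P$ is covered by countably many Lipschitz graphs of dimension $n-1$. Let $\gamma:\mathbb R^{n-1}\to\mathbb R^n$ be the bi-Lipschitz parametrization of one of them. Put $Q=\gamma^{-1}(X)$ and $g=f\circ\gamma$. It suffices to show that $\gamma^{-1}(S\setminus P)$ is null in $\mathbb R^{n-1}$.

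Discarding a null set, we consider only density points $z$ of $Q$ at which $\gamma$ and $g$ are differentiable. Let $y=\gamma(z)\in S\setminus P$, and let $\nu$ be a unit normal to the hyperplane $\gamma'(z)\mathbb R^{n-1}$.

Each $\xi\in\partial f_i(y)$ is a Fréchet subgradient, so $g_i'(z)u\ge\langle\xi,\gamma'(z)u\rangle$ for all $u$. Therefore
$$\gamma'(z)^T\xi=\nabla g_i(z),\quad\forall\xi\in\partial f_i(y).\tag{4.4}$$
In particular, $\partial f_i(y)$ is a point or a segment parallel to $\nu$. Since $z$ is a density point, the contingent cone of $Q$ at $z$ is $\mathbb R^{n-1}$. Hence $\nu^\perp\subset T_X(y)$ by regularity, and $N_X(y)\subset\mathbb R\nu$.

Proposition 4.3 now applies. By (4.4), $\nabla g_i(z)=\gamma'(z)^Tb_i$, so its conclusions (a) and (b) give conditions (a) and (b) of Lemma 3.1 at $z$. Also, $z$ is efficient for $g$ on $Q$ because $y\in E$. Lemma 3.1 completes the proof. $\square$

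The exponent $n-1$ cannot be lowered, even under much stronger hypotheses.

**Theorem 4.6.** *There is a problem on $X=\mathbb R^n$, with three convex objectives and an antisymmetric, locally Lipschitz kernel, for which $S\setminus P$ has dimension $n-1$.*

*Proof.* Take $m=n-1$ in Lemma 3.4. For $(x,u),(y,v)\in\mathbb R^{n-1}\times\mathbb R$ put
$$f(x,u)=(\phi_1(x)+u^+,\ \phi_2(x)+u^+,\ x_2),$$
$$\eta((x,u),(y,v))=(x-y,\,r),\qquad r=u^+-v^++q(x,y)\tanh(y_2-x_2).$$
The map $\eta$ is antisymmetric and locally Lipschitz. It is a kernel provided that
$$\kappa r\le u^+-v^++D(x,y)$$
for each extreme subgradient $\kappa\in\{0,1\}$ of the positive part at $v$. For $\kappa=1$ this follows from $0\le q\le D$. The value $\kappa=0$ occurs only when $v\le0$, and then the right side is nonnegative.

Let $y\in\Gamma$ and $v=0$. The vector in (2.3) is
$$\big((2y_1+3)(x_1-y_1)+r^+,\ (2y_1-3)(x_1-y_1)+r^+,\ x_2-y_2\big).$$
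Suppose that it lies in $-\mathbb R^3_+$. Then $x_1=y_1$ and $r\le0$, so its first two components vanish. If $x_2<y_2$, then $r>0$ by (3.6). Hence the third component vanishes too.

Thus $\Gamma\times\{0\}\subset S$, and this set is disjoint from $P$ by (3.7). The upper bound on the dimension is Theorem 4.5. $\square$

Next we show that the regularity of the objectives cannot be dropped from Theorem 4.5.

**Theorem 4.7.** *There is a problem on $X=\mathbb R^n$, with three locally Lipschitz objectives and a continuous kernel vanishing on the diagonal, for which $S\setminus P$ has dimension $n$.*

*Proof.* Take $m=n$ in Lemma 3.4. We perturb $\rho$ so as to create the extra generalized gradient $e_3$ on $\Gamma$.

For $y\in\Gamma$, the nonnegative convex function $t\mapsto\rho(y+te_3)$ vanishes only at $0$. So the open set $U=\{\partial_3\rho>0\}$, which is disjoint from $\Gamma$, contains $y+te_3$ for all $t>0$. Choose a bounded sequence of distinct points $z_k\in U$ whose set of accumulation points is $\Gamma$. Choose disjoint closed balls $B_k\subset U$ with centres $z_k$ and radii tending to zero. Put
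$$\delta_k=\frac1{2k}\min_{B_k}\min\{\partial_3\rho,\ \operatorname{dist}(\cdot,\Gamma)^2\}>0 .$$
There are smooth functions $\tau_k$, supported in $\operatorname{int}B_k$, such that $\nabla\tau_k(z_k)=e_3$ and
$$0\le\tau_k\le\delta_k,\qquad|\partial_j\tau_k|\le\delta_k\ \ (j\ne3),\qquad-\delta_k\le\partial_3\tau_k\le1+\delta_k.\tag{4.5}$$
Indeed, multiply a cutoff equal to $1$ near $z_k$ by a sufficiently small nonnegative function of $x_3$ whose slope lies in $[0,1]$ and equals $1$ at $z_k$.

The function $\tau=\sum_k\tau_k$ is Lipschitz, is smooth off $\Gamma$, and satisfies $0\le\tau\le\operatorname{dist}(\cdot,\Gamma)^2$. Put $\psi=\rho+\tau$. The set $\Gamma$ is null by Fubini's theorem, so (F2) and (4.5) show that $\partial\psi(y)$ is the segment $[0,e_3]$ for $y\in\Gamma$. Define
$$f=(\phi_1+\tau,\ \phi_2+\tau,\ x_2).$$
Relation (3.7) also holds for $f$, so $\Gamma\cap P=\varnothing$.

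Let $\eta(x,y)$ be the vector $x-y$ with its third coordinate replaced by a number $r(x,y)$. Condition (2.1) becomes
$$\psi^0(y,\eta(x,y))\le\psi(x)-\psi(y)+(x_1-y_1)^2.\tag{4.6}$$
For each pair $(x,y)$, the values of $r$ satisfying (4.6) form an interval. We combine two choices of $r$.

For $y\notin\Gamma$ put $r_0=x_3-y_3-\sigma$, where $\sigma=0$ if $y\notin\bigcup_kB_k$, and
$$\sigma=\frac{\big(\tau(y)+\langle\nabla\tau(y),x-y\rangle-\tau(x)\big)^+}{\partial_3\psi(y)}\quad\text{if }y\in B_k .$$
On $B_k$, (4.5) gives $\partial_3\psi\ge(2k-1)\delta_k$ and $|\partial_j\tau|\le\partial_3\psi$ for all $j$. Hence
$$0\le\sigma\le1/k+\sqrt n\,|x-y|.$$
The numerator of $\sigma$ vanishes when $y$ is near the boundary of $B_k$. Thus $r_0$ is continuous on $\{y\notin\Gamma\}$, and $r_0\to0$ when $x$ and $y$ tend to the same point of $\Gamma$. It satisfies (4.6) because $D\ge0$.

Put $r_1=D(x,y)/2$. On the set $F=\{(x,y):y\in\Gamma,\ x\ne y\}$, condition (4.6) reads $r^+\le D(x,y)+\tau(x)$, so $r_1$ satisfies it strictly. By (F1), $r_1$ satisfies (4.6) on an open set $W\supset F$.

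Let $\Lambda=\{(y,y):y\in\Gamma\}$. Since $F$ is closed in $\mathbb R^{2n}\setminus\Lambda$, there is a continuous $\beta:\mathbb R^{2n}\setminus\Lambda\to[0,1]$ that equals $1$ near $F$ and $0$ outside $W$. Set $r=\beta r_1+(1-\beta)r_0$ off $\Lambda$, and $r=0$ on $\Lambda$. Then $r$ is continuous, vanishes on the diagonal, and satisfies (4.6).

For $(x,y)\in F$, the first two components of the vector in (2.3) are $(2y_1\pm3)(x_1-y_1)+r_1$, with $r_1>0$. At least one of them is positive. Hence $\Gamma\subset S\setminus P$. $\square$

*Remark 4.8.* Compactness of $X$, which is assumed in [18, Theorem 3.9], does not lower these dimensions. In Theorems 3.5, 4.6, and 4.7, the vector $x-y$ satisfies (2.1) for all $y$ outside a compact set $K$, which we take to contain $\Gamma$ (or $\Gamma\times\{0\}$). Let $X$ be a closed ball containing $K$ in its interior. Let $\chi$ be a smooth cutoff that equals $1$ on $K$ and $0$ near the boundary of $X$. Then $\chi(y)\eta(x,y)+(1-\chi(y))(x-y)$ is a kernel on $X$, and $\Gamma$ (or $\Gamma\times\{0\}$) remains in $S\setminus P$. This modification preserves continuity and the Lipschitz property, but not necessarily antisymmetry.

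## 5. Improper solutions for smooth kernels

Passing from Lipschitz kernels to $C^1$ kernels removes one more dimension at interior points. No regularity of the objectives has to be assumed.

**Theorem 5.1.** *Suppose that $\eta$ is $C^1$ on $\operatorname{int}X\times\operatorname{int}X$ and that $\eta(y,y)=0$ for $y\in\operatorname{int}X$. Then at each $y\in(S\setminus P)\cap\operatorname{int}X$ some $\partial f_i(y)$ is not a polytope, and $(S\setminus P)\cap\operatorname{int}X$ is countably $(n-2)$-rectifiable.*

*Proof.* For $y\in\operatorname{int}X$, let $A(y)$ be the derivative of $\eta(\cdot,y)$ at $y$. Suppose that $f_i$ is differentiable at $y$. The function
$$x\mapsto f_i(x)-f_i(y)-\langle\nabla f_i(y),\eta(x,y)\rangle$$
is nonnegative and vanishes at $y$, so $A(y)^T\nabla f_i(y)=\nabla f_i(y)$. Since $A$ is continuous, (F2) gives $A(y)^T\xi=\xi$ for all $y\in\operatorname{int}X$ and all $\xi\in\partial f_i(y)$. Thus
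$$\langle\xi,\eta(x,y)\rangle=\langle\xi,x-y\rangle+o(|x-y|)\quad\text{as }x\to y.\tag{5.1}$$
By (2.1), each such $\xi$ is a Fréchet subgradient.

Suppose now that $y\in\operatorname{int}X\setminus P$ and that all $\partial f_i(y)$ are polytopes. Apply Lemma 2.3 to their vertices $a_\alpha$. By Lemma 2.2, some $\partial f_j(y)$ has only slack vertices. Define $h_t$ by (4.3) on a small ball in the span of the tight vertices. By (5.1), $\langle a_\alpha,h_t(v)\rangle\to\langle a_\alpha,d+v\rangle$ uniformly.

Lemma 4.2 gives $h=h_t(v)$ that is orthogonal to the tight vertices and has negative scalar product with the slack ones. Then $f_i^0(y,h)\le0$ for all $i$ and $f_j^0(y,h)<0$. So $y\notin S$.

A compact convex set that is not a polytope has dimension at least two. The last assertion therefore follows from Lemma 4.1. $\square$

*Remark 5.2.* The restriction to interior points is necessary. Take $m=n-1$, the convex set $X=\{(x,u):u\ge G(x)\}$, the linear objectives $u+3x_1$, $u-3x_1$, $x_2$, and the usual difference kernel. Then $S=E$. Let $y\in\Gamma$. If $(x,u)\in X$ is no worse than $(y,G(y))$ in the first two objectives, then
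$$x_1^2+\rho(x)\le u\le y_1^2-3|x_1-y_1| .$$
This forces $x_1=y_1$ and $\rho(x)=0$, hence $(x,u)=(y,G(y))$. So $(y,G(y))\in S$. By (3.7) it is not in $P$. These points form a set of dimension $n-1$.

Before showing that Theorem 5.1 is sharp, we record one further restriction on $S\setminus P$. Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Proposition 5.3.** *If $\eta$ is continuous on $X\times X$, then $S\setminus P$ is an $F_{\sigma\delta}$ set.*

*Proof.* Write $F_i(x,y)=f_i^0(y,\eta(x,y))$. For all large integers $k$, put
$$m_k(y)=\min_{x\in X,\ |x|\le k}\max\Big\{F_1(x,y),\dots,F_p(x,y),\ \frac1k+\sum_iF_i(x,y)\Big\}.$$
The minimum is attained because $F_i(\cdot,y)$ is continuous. By (2.3), $S=\bigcap_k\{m_k>0\}$. By (F1), $m_k$ is upper semicontinuous, so $\{m_k>0\}$ is $F_\sigma$. For fixed $M$, condition (2.2) defines a closed set of points $y$. Hence $X\setminus P$ is $G_\delta$, and the result follows. $\square$

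Write the points of $\mathbb R^n$ as $(z,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and consider the paraboloid
$$\Sigma=\{(z,|z|^2,0):z\in\mathbb R^{n-2}\}.$$

**Theorem 5.4.** *For $Y\subset\Sigma$, the following assertions are equivalent:*

(1) *$Y$ is an $F_{\sigma\delta}$ set;*

(2) *$Y=S\setminus P$ for a problem on $\mathbb R^n$ with two convex objectives and $\eta(x,y)=x-y$;*

(3) *$Y=S\setminus P$ for some problem* (VP) *with a continuous kernel.*

*In particular, the dimension $n-2$ in Theorem 5.1 is attained.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Proposition 5.3.

(1)$\Rightarrow$(2). Write
$$\{z:(z,|z|^2,0)\in Y\}=\bigcap_{N\ge1}A_N,$$
where the $A_N$ are decreasing $F_\sigma$ sets. Express each $A_N$ as a countable union of nonempty compact sets. List all these compact sets as $C_k$, and let $N_k$ be the index $N$ from which $C_k$ came. Then
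$$(z,|z|^2,0)\in Y\iff\{N_k:z\in C_k\}\text{ is unbounded}.\tag{5.2}$$

Put
$$u_k(z,s,t)=|z|^2-\operatorname{dist}(z,C_k)^2-s+N_kt .$$
These functions are convex, by the identity $|z|^2-\operatorname{dist}(z,C_k)^2=\max_{w\in C_k}(2\langle w,z\rangle-|w|^2)$ used by Asplund [4]. Define
$$f_1=t^2+\big((|z|^2-s)^+\big)^2+\sum_kc_ku_k^+,\qquad f_2=-t .$$
Here $c_k>0$ is so small that $c_ku_k^+$ and its Lipschitz constant are at most $2^{-k}$ on the ball of radius $k$. Then $f_1$ is finite and convex, and its directional derivatives can be computed term by term. It is nonnegative and vanishes exactly on $F=\{s\ge|z|^2,\ t=0\}$.

By convexity, each $y\in E$ minimizes $\lambda_1f_1+\lambda_2f_2$ for some nonzero $\lambda\in\mathbb R_+^2$. Since $f_2$ has no minimizer, $\lambda_1>0$. If $\lambda_2>0$, then $y\in P$ by Lemma 2.2. Therefore $S\setminus P\subset F$.

At $y\in F\setminus\Sigma$ all $u_k(y)$ are negative, so $f_1^0(y,\cdot)=0$. Taking $x=y+(0,0,1)$ in (2.3) shows that $y\notin S$, and hence $y\notin P$. Condition (2.2) depends on $y$ only through $f(y)$, and $f$ is constant on $F$. So $F\cap P=\varnothing$, and $S\setminus P=S\cap\Sigma$.

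Finally, let $y=(z,|z|^2,0)$ and $d=(d_z,d_s,d_t)$. If $z\notin C_k$, then $u_k(y)<0$. If $z\in C_k$, then $u_k(y)=0$ and $\operatorname{dist}(\cdot,C_k)^2$ has zero derivative at $z$. Consequently
$$f_1^0(y,d)=\sum_{k:\,z\in C_k}c_k\big(2\langle z,d_z\rangle-d_s+N_kd_t\big)^+ .$$
By (2.3), $y\notin S$ exactly when this sum vanishes for some $d$ with $d_t>0$. That happens exactly when $\{N_k:z\in C_k\}$ is bounded. By (5.2), $S\cap\Sigma=Y$. $\square$

*Remark 5.5.* In this construction all points of $\Sigma$ have the same objective vector, but only those of $Y$ solve the Stampacchia inequality. So no notion of efficiency defined through $f(y)$ and $f(X)$ alone can be equivalent to that inequality, even for two convex objectives.

## 6. Conclusions

We have determined how large the exceptional set can be in the converse of the implication "properly efficient $\Rightarrow$ Stampacchia solution" of [18]. For $n\ge3$, its greatest possible dimension is:

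- $n$ for arbitrary kernels;
- $n-1$ for continuous kernels and regular data;
- $n-2$ at interior points, for $C^1$ kernels vanishing on the diagonal.

In the first two cases the Hausdorff measure in the critical dimension is always zero. We have not determined the greatest dimension for locally Lipschitz kernels when the objectives are not regular.
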